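# Global convergence of the Hybrid Input-Output algorithm with weak feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hybrid Input-Output algorithm (HIO) is expected to leave the local minimizers at which Error Reduction (ER) stagnates, and not to converge on inconsistent data. We show that both expectations fail for complex objects when the feedback parameter $\beta$ is small. Suppose that the measurement matrix has no zero rows and allows unique recovery in dimension at least four. We prove that for almost all positive data, HIO started from zero input and almost any initial phases converges linearly up to a global phase. This holds for every $\beta$ below a threshold that depends on the matrix, the data and the phases. The limit is within $\mathcal O(\sqrt\beta)$ of the local minimizer found by ER, while the global phase rotates forever at a speed determined by the remaining loss. Under weaker rank and redundancy conditions, suited to ptychography and oversampled Fourier measurements, the same holds for almost every start from which ER reaches a nondegenerate minimizer with positive loss.

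## 1 Introduction

In phase retrieval, an object $x\in\mathbb C^d$ has to be found from the data

$$y=|Ax|+n, \tag{1}$$

where $A\in\mathbb C^{m\times d}$ is known and $n\in\mathbb R^m$ is noise. Coherent diffraction imaging and ptychography are of this form [1].

The two classical solvers are Error Reduction (ER) [2] and Fienup's Hybrid Input-Output algorithm (HIO) [3]. Melnyk [4] showed that ER is a scaled gradient method for the loss

$$\mathcal L_2(z)=\big\||Az|-y\big\|^2 . \tag{2}$$

He deduced a guarantee for arbitrary injective $A$ and noisy data, proved that ER and Amplitude Flow share their fixed points, and proposed extending the analysis to HIO.

HIO feeds the accumulated constraint violation back into the iteration with a weight $\beta>0$. For $\beta=1$ it is the Douglas–Rachford algorithm [5]. Its fixed points correspond to exact solutions [6]. Near any other minimizer of (2), the feedback is supposed to grow until it expels the iterates. Takajo et al. [7, 8] studied this mechanism, including the limit of infinitesimal feedback, and Marchesini [9] interpreted HIO as a saddle-point method.

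Rigorous results are scarce. Chen and Fannjiang [10] proved local convergence for $\beta=1$ and noiseless data. The global results of Li and Pong [11] and the fixed-point analysis of Fannjiang and Zhang [12] concern damped variants, the latter motivated by the divergence of Douglas–Rachford on inconsistent convex problems. Noll [13] gave nonconvergent examples with specially constructed constraints, and Barnett et al. [14] observed attracting sets away from solutions. Levin and Bendory [6] note that convergence is open even for a linear object constraint.

In this paper we determine the long-time behavior of the unmodified HIO iteration for small $\beta$. Under the conditions of Section 3, it converges up to a global phase, and it stays close to the ER sequence, up to this phase, for all time. Continuity in $\beta$ does not explain this, since the feedback could reach order one after $1/\beta$ steps. The reason is that the iterates begin to rotate in the global phase. The contributions to the feedback then cancel, and it settles at order $\sqrt\beta$. A Cauchy–Schwarz inequality shows that this rotation is stable at *every* nondegenerate local minimizer with positive loss.

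To our knowledge, this is the first convergence theorem for randomly initialized HIO with general measurement matrices and inconsistent data. Our threshold for $\beta$ is not explicit, and we make no convergence claim for $\beta$ close to one or for objects constrained to be real.

Section 2 introduces the notation and the algorithms. The results are stated in Section 3 and proved in Section 4.

## 2 Notation and Preliminaries

### 2.1 Definitions

We write $\langle a,b\rangle=a^*b$ and $a\cdot b=\operatorname{Re}\langle a,b\rangle$, so that $\operatorname{Im}\langle a,b\rangle=(ia)\cdot b$. Derivatives are taken in the real sense. The Euclidean norm is $\|\cdot\|$, and

$$\operatorname{dist}(a,b)=\min_{\theta\in\mathbb R}\|a-e^{i\theta}b\|.$$

Functions and quotients of vectors act entrywise, and $\odot$ is the entrywise product. We set $\operatorname{sgn}\alpha=\alpha/|\alpha|$ and $\operatorname{sgn}0=0$. Two vectors $a,b$ are *aligned* if $\bar a_kb_k\in\mathbb R$ for all $k$.

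Throughout, $A$ is injective and has no zero rows, and $y\in(0,\infty)^m$. We put $X=\operatorname{im}(A)$, $P=AA^\dagger$, $P^\perp=I-P$ and

$$\mathcal M=\{v\in\mathbb C^m:|v|=y\},\qquad \Phi(u)=y\odot\operatorname{sgn}u .$$

The torus $\mathcal M$ carries the uniform probability measure.

### 2.2 Phase retrieval

The matrix $A$ *allows unique recovery* if $|Az|=|Az'|$ implies $\operatorname{dist}(z,z')=0$. Examples are generic matrices with $m\ge4d-4$ [15] and the Short-Time Fourier transform (STFT) with a generic window [16]. We also use two conditions which are weaker when $d\geq4$.

* **(A1)** The derivative of $z\mapsto|Az|^2$ has rank $2d-1$ at some point, and hence almost everywhere.
* **(A2)** Every complex subspace $V\ne\{0\}$ of $X$ satisfies $|\operatorname{supp}V|\ge2\dim V+2$, where $\operatorname{supp}V$ is the union of the supports of its elements.

By the constant rank theorem, (A1) holds whenever almost every object is determined up to a global phase and finitely many alternatives.

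Condition (A2) holds if $A$ consists of blocks $F\operatorname{diag}(w_j)$ with $F$ invertible, and each pixel lies in the support of at least four of the $w_j$. Indeed, choose a set $\mathcal I$ of $\dim V$ pixels onto which $A^\dagger V$ projects isomorphically. The $j$-th block then contributes at least $|\mathcal I\cap\operatorname{supp}w_j|$ coordinates to $\operatorname{supp}V$, so $|\operatorname{supp}V|\ge4\dim V$.

Thus (A2) covers ptychography in which every pixel is illuminated at least four times. It also covers the two-dimensional Fourier transform with twofold oversampling in each direction. The latter satisfies (A1) as well, by unique factorization of polynomials [17].

### 2.3 Error Reduction

ER is the iteration $z^{t+1}=A^\dagger\Phi(Az^t)$. We need the following part of its analysis.

**Theorem 1** ([4, Theorem 3]). *Every ER sequence satisfies $\|z^{t+1}-z^t\|\to0$.*

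We call $z_*$ a *nondegenerate minimizer* if $Az_*$ has no zero entries, $\nabla\mathcal L_2(z_*)=0$, and the Hessian of $\mathcal L_2$ at $z_*$ is positive semidefinite with kernel $\mathbb R\,iz_*$. This kernel is forced by the global phase. Such a point is a local minimizer and a fixed point of both ER and Amplitude Flow.

### 2.4 Hybrid Input-Output

In the measurement space, HIO reads [6]

$$u^{t+1}=Pv^t+P^\perp(u^t-\beta v^t),\qquad v^{t+1}=\Phi(u^{t+1}),\qquad z^{t+1}=A^\dagger u^{t+1}. \tag{HIO}$$

We start from the input $u^0=0$ and a point $v^0\in\mathcal M$, that is, a choice of initial phases. A start from an object guess $u^0=Az^0$, with $Az^0$ free of zeros, produces the same iterates as $v^0=\Phi(Az^0)$. We denote the iterates by $u^t_\beta,v^t_\beta,z^t_\beta$. For $\beta=0$ they are those of ER.

A vector $u$ without zero entries is a *rotating wave* with angle $\omega\in(-\pi,\pi)$ if one HIO step maps it to $e^{i\omega}u$. It is *attracting* if $\operatorname{dist}(u^t,u)\to0$ linearly for all HIO sequences that start sufficiently close to $u$.

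## 3 Results

The angle of a rotating wave measures how far it is from a solution.

**Lemma 2.** *Let $\beta>0$ and let $u$ be a rotating wave with angle $\omega$. Then*

$$4\sin^2(\omega/2)\,\|Pu\|^2=\beta\big(\|y\|^2-\|Pu\|^2\big),$$

*and $\omega=0$ if and only if $|Pu|=y$.*

Our central result is deterministic and needs no further assumptions on $A$.

**Theorem 3.** *Let $v^0\in\mathcal M$. Suppose that the ER iterates $z_0^t$ converge to a nondegenerate minimizer $z_*$ and that no $Az_0^t$, $t\ge1$, has a zero entry. Put*

$$R=\Phi(Az_*)-Az_*,\qquad \chi=\sum_{t\ge0}\operatorname{Im}\langle v_0^t,R\rangle .$$

*The series converges, and the following statements hold.*

*(a) If $\chi\neq0$, there are $\beta_0,c,C>0$, depending on $A$, $y$ and $v^0$, with the following property. For every $\beta\in(0,\beta_0)$, HIO has an attracting rotating wave $\hat u$ with angle $\omega$ such that*

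$$\operatorname{dist}(u_\beta^t,\hat u)\le C(1-c\beta)^{t-T}\quad\text{for all }t\ge T:=C\beta^{-1}\log(1/\beta), \tag{3}$$

$$\operatorname{dist}(A^\dagger\hat u,z_*)\le C\sqrt\beta,\qquad \left|\omega-\operatorname{sgn}(\chi)\frac{\sqrt{\beta\mathcal L_2(z_*)}}{\|Az_*\|}\right|\le C\beta, \tag{4}$$

$$\sup_{t\ge1}\operatorname{dist}(z_\beta^t,z_0^t)\le C\sqrt{\beta\log(1/\beta)}. \tag{5}$$

*(b) If $\mathcal L_2(z_*)=0$, then $\operatorname{dist}(z_\beta^t,z_*)\to0$ for all sufficiently small $\beta>0$.*

Part (b) is a local statement of the type proved in [10] and is included for completeness.

To understand the condition in (a), suppose that $R\ne0$ and take $v^0=\Phi(Az_*)$. Then $\chi=0$, and $u^t_\beta=Az_*-t\beta R$ for a number of steps of order $1/\beta$. This is the growth of the feedback on which the classical escape argument rests. The next theorem shows that such starts are exceptional.

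**Theorem 4.** *Let $A$ satisfy (A1) and (A2), and let $y\in(0,\infty)^m$ be arbitrary. For almost every $v^0\in\mathcal M$, no $Az^t_0$ has a zero entry, and if ER converges to a nondegenerate minimizer with positive loss, then $\chi\ne0$.*

Under unique recovery and for generic data, the assumption on ER can be removed.

**Theorem 5** (Global convergence). *Let $d\ge4$ and let $A$ allow unique recovery. For almost every $y\in(0,\infty)^m$ and almost every $v^0\in\mathcal M$, ER converges to a nondegenerate minimizer $z_*$ with positive loss, and the conclusions of Theorem 3(a) hold. In particular, for every $0<\beta<\beta_0(A,y,v^0)$, HIO converges linearly up to a global phase.*

For the STFT, ER coincides with Amplitude Flow with learning rate $\|A\|^{-2}$ [4]. With a generic window, Theorem 5 therefore says that all three algorithms produce the same reconstruction, up to a global phase and an error $\mathcal O(\sqrt\beta)$.

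Finally, in the noiseless case weak feedback does not repair the nondegenerate failures of ER.

**Corollary 6.** *Let $A$ satisfy (A1) and (A2), let $y=|Ax|$ have no zero entries, and draw $v^0$ uniformly from $\mathcal M$. Let $\pi_\beta$ be the probability that $\operatorname{dist}(z^t_\beta,x)\not\to0$. Let $\pi_*$ be the probability that ER converges to a nondegenerate minimizer $z_*$ with $\operatorname{dist}(z_*,x)>0$. Then $\liminf_{\beta\to0+}\pi_\beta\ge\pi_*$. If ER almost surely converges to a nondegenerate minimizer, then $\pi_\beta\to\pi_0$ as $\beta\to0+$.*

## 4 Proofs

### 4.1 Proofs of Lemma 2 and Corollary 6

*Proof of Lemma 2.* Write $p=Pu$, $q=P^\perp u$ and $v=\Phi(u)$. Then $Pv=e^{i\omega}p$ and $\beta P^\perp v=(1-e^{i\omega})q$. If $\omega=0$, then $p=v$, so $|p|=y$ and the identity holds. Otherwise $\sin\omega\ne0$. Since $u$ and $v$ are aligned,

$$0=\operatorname{Im}\langle u,v\rangle=\big(\|p\|^2-\|q\|^2/\beta\big)\sin\omega .$$

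Hence $\|y\|^2-\|p\|^2=\|P^\perp v\|^2=|1-e^{i\omega}|^2\|p\|^2/\beta$. The identity also shows that $|p|=y$ forces $\omega=0$. ∎

*Proof of Corollary 6.* Consider a start for which ER converges to a nondegenerate minimizer $z_*$. By Theorems 3 and 4, for almost every such start and all small $\beta$, HIO recovers $x$ if and only if $\operatorname{dist}(z_*,x)=0$. The claims follow from Fatou's lemma and dominated convergence. ∎

### 4.2 Proof of Theorem 3

We first remove the global phase and the rapidly contracting directions. Then we construct a Lyapunov function for the remaining variables. Constants never depend on $\beta$ or $t$.

Multiplying the rows of $A$ by unimodular numbers and rescaling $y$, we may assume that $p_*=Az_*$ has positive entries and $\|p_*\|=1$. Then $\Phi(p_*)=y=p_*+R$. The vector $R$ is real and lies in $X^\perp$, and $r:=\|R\|$ satisfies $r^2=\mathcal L_2(z_*)$.

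With $g=y/p_*$, the derivative of $\Phi$ at $p_*$ is $D\eta=i\,g\odot\operatorname{Im}\eta$. It is symmetric and positive semidefinite for the real inner product, and

$$Dp_*=DR=0,\qquad D(ip_*)=iy. \tag{6}$$

Let $S=\{\eta\in X:(ip_*)\cdot\eta=0\}$, and let $\Pi$ be the real orthogonal projection onto $S$. As a function of $Az$, the loss has Hessian $2(I-PD)$ on $X$. The operator $PD$ fixes $ip_*$ and preserves $S$. Nondegeneracy therefore gives $\|PD|_S\|<1$ and $\|PD|_X\|=1$.

Put $(p_t,q_t)=e^{-i\theta_t}(Pu^t,P^\perp u^t)$ with $\theta_t=\arg\langle p_*,u^t\rangle$. These rotated iterates lie in $S\times X^\perp$ and follow the map

$$v=\Phi(p+q),\quad \nu=\arg\langle p_*,v\rangle,\quad p^+=e^{-i\nu}Pv,\quad q^+=e^{-i\nu}(q-\beta P^\perp v). \tag{7}$$

**Lemma 7.** *Near $(p,q,\beta)=(p_*,0,0)$, the map (7) has a locally invariant manifold $p=\Psi(q,\beta)$ of class $C^{10}$, with $\Psi(0,0)=p_*$ and*

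$$\Psi_1:=\partial_q\Psi(0,0)=(I-PD|_S)^{-1}\Pi D.$$

*There is $\lambda\in(0,1)$ such that $e=\|p-\Psi(q,\beta)\|$ satisfies $e^+\le\lambda e$ in a neighborhood of this point. There, replacing $p$ by $\Psi(q,\beta)$ changes $q^+$ by at most $e$.*

*Proof.* Adjoin the equation $\beta^+=\beta$. The linearization at the fixed point is

$$\delta p^+=\Pi D(\delta p+\delta q),\qquad \delta q^+=\delta q-\delta\beta\,R,\qquad\delta\beta^+=\delta\beta.$$

It contracts $S$, and the generalized eigenspace for the remaining eigenvalue $1$ is a graph over $(q,\beta)$. The center manifold theorem for smooth, not necessarily invertible, maps [18, Theorem 2.1] gives a locally invariant manifold of any prescribed finite smoothness tangent to this eigenspace. Differentiating the invariance relation yields $\Psi_1=\Pi D(\Psi_1+I)$. The last two claims follow from the mean value inequality, because $\|\partial_pp^+\|<1$ and $\partial_pq^+=0$ at the fixed point. ∎

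For $\beta=0$ and $q=0$, the lemma gives $p_t-p_*=\mathcal O(\lambda^t)$ and hence $\nu_t=\mathcal O(\lambda^t)$. Thus an ER sequence that converges to a nondegenerate minimizer up to phase actually converges, and does so linearly. Since $\operatorname{Im}\langle y,R\rangle=0$, the series $\chi$ converges.

On $X^\perp$ define $W=D(I+\Psi_1)$ and $B(q)=q\cdot Wq$. By (6), $WR=0$ and $p_*\cdot\Psi_1q=0$. Since $(I-PD|_S)^{-1}$ is positive definite, $B(q)\ge q\cdot Dq$.

Furthermore, $R\cdot q=(iq)\cdot D(ip_*)$ and $(ip_*)\cdot D(ip_*)=1$. The Cauchy–Schwarz inequality for the form $D$ now gives the estimate responsible for stability:

$$(R\cdot q)^2\le (iq)\cdot D(iq)=\sum_kg_k(\operatorname{Re}q_k)^2\le B(iq). \tag{8}$$

Until the proof of part (b), assume $r>0$. On the invariant manifold, define

$$a=R\cdot q,\qquad J=\operatorname{Im}\langle v,q\rangle,\qquad\text{where } v=\Phi(\Psi(q,\beta)+q).$$

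**Lemma 8.** *Let $\beta>0$ and $\varepsilon=\|q\|+\sqrt\beta$. On the invariant manifold, $J=\operatorname{Im}\langle R,q\rangle+\mathcal O(\varepsilon\|q\|)$, $\nu=J+\mathcal O(\varepsilon^3)$, and*

$$q^+=q-iJq-\beta R+\mathcal O(\varepsilon^3),\qquad a^+=a+J^2-\beta r^2+\mathcal O(\varepsilon^3), \tag{9}$$

$$\frac{\|q^+\|^2-\|q\|^2}{2\beta}=-a-B(q)+\frac{\beta r^2}2+\mathcal O(\varepsilon^3), \tag{10}$$

$$J^+=J\Big[1-a^++\tfrac12J^2-B(q)+B(iq)\Big]+\mathcal O(\varepsilon^4). \tag{11}$$

*Proof.* We have $v=y+Wq+\mathcal O(\varepsilon^2)$, which gives the formula for $J$. Also $\nu=\mathcal O(\varepsilon)$, so $q^+-q$ and $p^+-p$ are $\mathcal O(\varepsilon^2)$. As $p+q$ and $v$ are aligned,

$$J=\operatorname{Im}\langle p,v\rangle=\operatorname{Im}\big(e^{i\nu}\langle p,p^+\rangle\big).$$

From $p_*\cdot\Psi_1q=0$ we get $\operatorname{Re}\langle p,p^+\rangle=1+\mathcal O(\varepsilon^2)$. From $p^+-p\in S$ we get

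$$\operatorname{Im}\langle p,p^+\rangle=\operatorname{Im}\langle p-p_*,p^+-p\rangle=\mathcal O(\varepsilon^3).$$

Hence $\nu=J+\mathcal O(\varepsilon^3)$, and (9) follows from (7). The left side of (10) equals $-q\cdot v+\frac\beta2\|P^\perp v\|^2$, which proves (10).

Since $\langle v,P^\perp v\rangle$ is real, $J=\operatorname{Im}\langle e^{-i\nu}v,q^+\rangle$. This yields the exact identity

$$J^+-J=\operatorname{Im}\langle v^+-e^{-i\nu}v,\;q^+\rangle .$$

By (9) and $WR=0$, we have $v^+-v=-J\,W(iq)+\mathcal O(\varepsilon^3)$. Therefore

$$v^+-e^{-i\nu}v=iJy+\tfrac12J^2y+iJ\,Wq-J\,W(iq)+\mathcal O(\varepsilon^3).$$

Up to $\mathcal O(\varepsilon^4)$, the four terms contribute $-Ja^+$, $\frac12J^3$, $-JB(q)$ and $JB(iq)$ to $J^+-J$. ∎

The factor $J$ in (11) is essential, because HIO starts with $J$ of order $\beta$, far below its final order $\sqrt\beta$.

We now rescale. Let $h=\sqrt\beta$ and $\Lambda=\log(1/h)$, and let $q^\perp$ be the component of $q$ orthogonal to $\mathbb CR$. For small $\beta$, the triple $(a,J,q^\perp)$ is a smooth system of coordinates for $q$ that vanishes at $q=0$. Put

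$$\xi=(\alpha,Y,Z)=h^{-1}(a,J,q^\perp),\qquad N=1+\|\xi\|,\qquad Q=\frac{\alpha+iY}{r^2}R+Z,\qquad K=\frac{\|q\|^2}{2\beta}.$$

Then $q=hQ+\mathcal O(h^2N^2)$ and $K=\frac12\|Q\|^2+\mathcal O(hN^3)$. Write $\xi^+=G_h(\xi)$ for the map on the invariant manifold. Lemma 8 becomes

$$\begin{aligned}
\alpha^+&=\alpha+h(Y^2-r^2)+\mathcal O(h^2N^3),\\
Z^+&=Z-ihYZ+\mathcal O(h^2N^3),\\
Y^+&=Y\big[1-h\alpha^++h^2\big(\tfrac12Y^2-B(Q)+B(iQ)\big)\big]+\mathcal O(h^3N^4),\\
K^+&=K-h\alpha+h^2\big(\tfrac12r^2-B(Q)\big)+\mathcal O(h^3N^3).
\end{aligned} \tag{12}$$

To leading order, $(\alpha,Y)$ follows $\dot\alpha=Y^2-r^2$, $\dot Y=-\alpha Y$. This is the conservative Toda oscillator known from laser dynamics [19], so stability is decided at the next order. The equilibria of the leading-order system are $\xi_\pm=(0,\pm r,0)$.

We add small cross terms to the conserved energy, a device familiar from hypocoercivity [20]. With $\ell=\log(|Y|/r)$ and a constant $\kappa>0$, let

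$$H_h=K-\ell-\frac h2\alpha-\frac h4\alpha\ell-h\kappa\operatorname{sgn}(Y)\,\frac{\operatorname{Re}Z\cdot\operatorname{Im}Z}{1+\|Z\|^2}.$$

**Lemma 9.** *For small $\kappa$ there is a function $E$, smooth on $\{Y\ne0\}$ and independent of $h$, with $E(\xi_\pm)=0$ and*

$$E(\xi)\ge c\Big[\alpha^2+(Y^2-r^2)\ell+\frac{|Y|\,\|Z\|^2}{1+\|Z\|^2}\Big], \tag{13}$$

*such that the following holds. Fix $C_0$ and let $\mathcal S=\{\xi:Y\ne0,\ N\le\Lambda,\ H_h\le\Lambda+C_0\}$. For small $h$, all $\xi\in\mathcal S$ satisfy*

$$N\le C\sqrt\Lambda,\qquad hN^4\le C|Y|,\qquad H_h\ge0,\qquad Y^+/Y=1+\mathcal O(hN), \tag{14}$$

$$H_h(G_h(\xi))-H_h(\xi)=-h^2E(\xi)+\mathcal O\big(h^3N^4/|Y|+h^3N^4(1+|\ell|)\big). \tag{15}$$

*Proof.* On $\mathcal S$ we have $H_h=\frac12\|Q\|^2-(1+h\alpha/4)\ell+o(1)$. This implies $|\ell|\le2\Lambda$, and then

$$H_h=\tfrac12\|Q\|^2-\ell+o(1)\ge\frac{Y^2}{2r^2}-\ell+o(1)\ge0.$$

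The upper bound on $H_h$ gives $|Y|\ge ch\,e^{\|Q\|^2/2}$. Since $|Y|\le\Lambda$ and $\|Q\|$ is comparable to $\|\xi\|$, the first two bounds in (14) follow. The last one follows from (12).

Taking logarithms in (12) and using $|Y|\le N$, we obtain

$$\ell^+-\ell=-h\alpha^++h^2\big(\tfrac12Y^2-\tfrac12\alpha^2-B(Q)+B(iQ)\big)+\mathcal O(h^3N^4/|Y|).$$

Subtract this from the equation for $K$, and use $h(\alpha^+-\alpha)=h^2(Y^2-r^2)+\mathcal O(h^3N^3)$. The increment of $K-\ell-h\alpha/2$ is then

$$-h^2\big(B(iQ)-\tfrac12\alpha^2\big)+\mathcal O(h^3N^4/|Y|).$$

The increment of $\alpha\ell$ is

$$h\big[(Y^2-r^2)\ell-\alpha^2\big]+\mathcal O\big(h^2N^3(1+|\ell|)\big).$$

The last fraction in $H_h$ has bounded first and second derivatives, so its increment is

$$hY\,\frac{\|Z\|^2-2\|\operatorname{Re}Z\|^2}{1+\|Z\|^2}+\mathcal O(h^2N^4).$$

This proves (15) with

$$E=B(iQ)-\tfrac34\alpha^2+\tfrac14(Y^2-r^2)\ell+\kappa|Y|\,\frac{\|Z\|^2-2\|\operatorname{Re}Z\|^2}{1+\|Z\|^2}.$$

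As $WR=0$, we have $E(\xi_\pm)=0$. The decomposition $\operatorname{Re}Q=\alpha R/r^2+\operatorname{Re}Z$ is orthogonal, so (8) yields

$$B(iQ)-\tfrac34\alpha^2\ge\tfrac14\min_kg_k\,\big(\alpha^2/r^2+\|\operatorname{Re}Z\|^2\big).$$

The negative part of the last term of $E$ is at most $4\kappa r\|\operatorname{Re}Z\|^2$ if $|Y|\le2r$. Otherwise it is at most $2\kappa|Y|\le C\kappa(Y^2-r^2)\ell$. For small $\kappa$ it is absorbed in both cases, which gives (13). ∎

The error in (15) does not vanish at $\xi_\pm$, so exact convergence requires one more step.

**Lemma 10.** *Let $\sigma\in\{+,-\}$. There is a ball $\mathcal B$ centered at $\xi_\sigma$ with the following property. For small $h$, the map $G_h$ has a fixed point $\xi_h=\xi_\sigma+\mathcal O(h)$, and there is a Lipschitz function $\varrho$, comparable to $\|\xi-\xi_h\|$ on a fixed neighborhood of $\overline{\mathcal B}$, such that $\varrho\circ G_h\le(1-c\beta)\varrho$ on $\mathcal B$. All constants are uniform in $h$.*

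*Proof.* The rescaling divides by $h$ functions of class $C^{10}$ that vanish at $h=0$. Hence, near $\xi_\sigma$, both $G_h$ and $H_h$ are $C^9$ in $(\xi,h)$ up to $h=0$. By (12), $G_h(\xi)=\xi+hf(\xi,h)$ with

$$f(\xi,0)=(Y^2-r^2,\,-\alpha Y,\,-iYZ).$$

The derivative $\partial_\xi f(\xi_\sigma,0)$ is invertible, so the implicit function theorem provides $\xi_h$.

By (15) and Taylor's formula in $h$,

$$H_h\circ G_h-H_h=-h^2E+h^3E_1,$$

where $E_1$ is bounded in $C^2$. Differentiate this identity at $\xi_h$. Since $\nabla E(\xi_\sigma)=0$, we get $h\,\partial_\xi f(\xi_h,h)^T\nabla H_h(\xi_h)=\mathcal O(h^3)$, and thus $\nabla H_h(\xi_h)=\mathcal O(h^2)$. Define

$$\tilde H(\xi)=H_h(\xi)-H_h(\xi_h)-\nabla H_h(\xi_h)\cdot(\xi-\xi_h).$$

The Hessian of $H_0=\frac12\|Q\|^2-\ell$ is positive definite. Hence $\tilde H$ is comparable to $\|\xi-\xi_h\|^2$, and $\varrho=\tilde H^{1/2}$ is Lipschitz.

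The difference $\tilde H\circ G_h-\tilde H$ still equals $-h^2E+\mathcal O(h^3)$ in $C^2$, and it now vanishes together with its gradient at $\xi_h$. By (13), the Hessian of $E$ is positive definite on a small ball $\mathcal B$. So the difference is at most $-ch^2\|\xi-\xi_h\|^2$ on $\mathcal B$, which proves the claim. ∎

*Proof of Theorem 3(a).*

**Step 1: the initial phase.** Choose $k_0$ with $\lambda^{k_0\Lambda}=h^{11}$, and let $t_0=\lceil k_0\Lambda\rceil$. For $t\le t_0$,

$$P^\perp u_\beta^t=-\beta\sum_{j<t}P^\perp v^j_\beta=\mathcal O(\beta\Lambda). \tag{16}$$

Since $\|PD|_X\|=1$, the map $P\Phi$ has Lipschitz constant at most $\exp(1/(2k_0))$ on a small ball about $p_*$ in $X$. Fix a time $t_1$ after which the ER iterates $u_0^t$ stay well inside both this ball and the neighborhood from Lemma 7.

Let $\Delta_t=\|Pu_\beta^t-u_0^t\|$. As no $u^t_0$, $t\geq1$, has a zero entry, $\Delta_t=\mathcal O(\beta)$ for $t\le t_1$. For $t_1\le t<t_0$ we have, inductively,

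$$\Delta_{t+1}\le\exp(1/(2k_0))\,\Delta_t+C\beta\Lambda.$$

Therefore

$$\Delta_t\le C\beta\Lambda^2h^{-1/2}\le h\qquad(t\le t_0). \tag{17}$$

It follows that $v_\beta^t=v_0^t+\mathcal O(h)$ for $t\le t_0$ and that $\theta_{t_0}=\mathcal O(h)$. Then (16) gives

$$\operatorname{Im}\langle R,q_{t_0}\rangle=\beta(\chi+o(1)).$$

Let $\xi_t$ be the rescaled coordinates of $q_t$. By Lemma 8,

$$\|\xi_{t_0}\|=\mathcal O(h\Lambda),\qquad Y_{t_0}=h(\chi+o(1)),\qquad H_h(\xi_{t_0})=\Lambda+\mathcal O(1).$$

Thus $\xi_{t_0}\in\mathcal S$ for a suitable $C_0$. Lemma 7 gives $e_{t_0}\le h^{10}$. As long as the subsequent iterates satisfy $N\le\Lambda$, it also gives

$$e_t\le h^{10}\lambda^{t-t_0},\qquad \xi_{t+1}=G_h(\xi_t)+\mathcal O(h^9\lambda^{t-t_0}). \tag{18}$$

**Step 2: descent.** Put $\sigma=\operatorname{sgn}\chi$ and fix a small $\delta>0$. Suppose that $\xi_t\in\mathcal S$, $\operatorname{sgn}Y_t=\sigma$ and $\|\xi_t-\xi_\sigma\|>\delta$. There are two cases.

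* If $|Y_t|\le\sqrt h$, then $E(\xi_t)\ge c\Lambda$ by (13), while the error in (15) is $\mathcal O(h^2)$ by (14).
* If $|Y_t|>\sqrt h$, then $E(\xi_t)\ge c(\delta)>0$, while the error in (15) is $o(h^2)$.

By (14), the gradient of $H_h$ is $\mathcal O(1/h)$ between $G_h(\xi_t)$ and $\xi_{t+1}$. So the perturbation in (18) changes $H_h$ by $\mathcal O(h^8)$. In both cases,

$$H_h(\xi_{t+1})\le H_h(\xi_t)-c\beta.$$

By (12), (14) and (18), the sign of $Y$ is preserved and $N_{t+1}\le\Lambda$. Hence $\xi_{t+1}\in\mathcal S$. Since $H_h\ge0$ on $\mathcal S$, there is a first time $t_2\ge t_0$ with $\|\xi_{t_2}-\xi_\sigma\|\le\delta$, and $t_2\le C\Lambda/\beta$.

**Step 3: convergence.** While the iterates lie in $\mathcal B$, Lemma 10 and (18) give

$$\varrho(\xi_{t+1})\le(1-c\beta)\varrho(\xi_t)+Ch^9\lambda^{t-t_0}.$$

If $\delta$ was chosen small enough, the iterates never leave $\mathcal B$ after time $t_2$, and $\|\xi_t-\xi_h\|\le C(1-c\beta)^{t-t_2}$.

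Let $\hat q=\mathcal O(h)$ have the coordinates $\xi_h$, and put $\hat u=\Psi(\hat q,\beta)+\hat q$. This is a fixed point of (7), so it is a rotating wave. By Lemma 8 its angle is

$$\omega=\nu=\sigma rh+\mathcal O(h^2).$$

This proves (3) and (4). The same contraction applies to every start close enough to $\hat u$, so the wave is attracting.

Finally, (5) follows from (17) for $t\le t_0$. For $t\ge t_0$ it follows from $\|p_t-p_*\|\le Ch\sqrt\Lambda$, a consequence of (14) and (18), together with $\|u_0^t-p_*\|\le h$. ∎

*Proof of Theorem 3(b).* Now $p_*=y$. In (7), put

$$u=p+q,\qquad \eta=y-v,\qquad \rho=|u|/y,\qquad U=\|q\|^2/\beta+\|p-y\|^2.$$

Since $|v|=y$, we have $2u\cdot\eta=-\sum_k\rho_k|\eta_k|^2$ and $2y\cdot\eta=\|\eta\|^2$. Hence

$$2q\cdot\eta\le-\sum_k(1+\rho_k)|\eta_k|^2+\|p-y\|^2+\|P\eta\|^2.$$

Moreover, $\|q^+\|=\|q+\beta P^\perp\eta\|$ and $\|p^+-y\|\le\|P\eta\|$. Together these give

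$$U^+-U\le\sum_k(1-\rho_k)|\eta_k|^2-(2-\beta)\|P^\perp\eta\|^2 .$$

We have $\operatorname{Re}\eta=\mathcal O(\|\eta\|^2)$, and $\operatorname{Im}\langle y,u\rangle=0$ means that $\sum_k\rho_ky_k\operatorname{Im}\eta_k=0$. So, as $u\to y$, the vector $\eta$ is within $o(\|\eta\|)$ of the space $\{ib:b\in\mathbb R^m,\ b\cdot y=0\}$. This space meets $X$ only in $0$, because a common vector would lie in $S$ and be fixed by $PD$. Therefore $\|P^\perp\eta\|\ge c\|\eta\|$ near $y$.

It follows that $U^+\le U-c\|\eta\|^2$ whenever $\beta\le1$ and $U$ is below a fixed constant. For small $\beta$, this threshold is met at a fixed large time, since then $p$ is close to $y$ and $q=\mathcal O(\beta)$. Hence $\eta_t\to0$ and $p_t\to y$. ∎

**Remark 11.** In practice, HIO is often switched on after ER has nearly stagnated. This corresponds to $v^0=\Phi(p)$ with $p\in S$ close to $p_*$. In terms of the rotated ER iterates,

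$$\chi(p)=\sum_{t\ge0}\operatorname{Im}\big\langle\Phi(p_t),\,e^{i\sum_{j\ge t}\nu_j}R\big\rangle.$$

The terms and their derivatives decay geometrically, and the derivative of $\nu$ along $S$ vanishes at $p_*$. So $\chi$ is $C^1$, with derivative $\eta\mapsto-(iR)\cdot D(I-PD|_S)^{-1}\eta$ at $p_*$. If $\Pi D(iR)\ne0$, Theorem 3(a) therefore applies to all such starts outside a hypersurface.

### 4.3 Proof of Theorem 4

We use standard facts on the dimension of semialgebraic sets [21]. Consider a semialgebraic set of vectors that have no zeros on an index set $\mathcal J$. If its real dimension is less than $|\mathcal J|$, then the points of $\mathcal M$ aligned on $\mathcal J$ with one of these vectors form a semialgebraic null set. Indeed, each vector determines $v|_{\mathcal J}$ up to signs.

Fix a nonzero $R\in X^\perp$. We claim that all $v$ in an open set $\mathcal M'\subset\mathcal M$ of full measure have the following two properties.

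1. No nonzero vector of $X$ is aligned with $v$ in all but at most one coordinate.
2. No vector of the form $e^{i\theta}R+\eta$, $\eta\in X$, with at least two nonzero entries is aligned with $v$.

To see this, fix the support $\mathcal J$ of the vector in question. Let $j$ be the complex dimension of $\{\eta\in X:\operatorname{supp}\eta\subset\mathcal J\}$. If $j\ge1$, then $|\mathcal J|\ge2j+2$ by (A2). The vectors in property 1 thus form a set of dimension at most $2j<|\mathcal J|-1$. Those in property 2 form a set of dimension at most $2j+1<|\mathcal J|$, also when $j=0$. This proves the claim.

The normal space of $\mathcal M$ at $v$ consists of the vectors aligned with $v$. By property 1, $P:\mathcal M'\to X$ is therefore a submersion.

**Lemma 12.** *Assume (A1) and (A2). Let $\mathcal N\subset X$ be a null set that is invariant under positive scaling. Then, for almost every $v^0$, no ER iterate $u_0^t$, $t\ge1$, lies in $\mathcal N$.*

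*Proof.* For $t=1$ this follows from the submersion property. It remains to show that the preimage of such a set under $P\Phi:X\to X$ is again such a set. The preimage is invariant under scaling. To see that it is null, we show that $p\mapsto\|p\|P\Phi(p)$ is a local diffeomorphism almost everywhere.

Let $p$ have no zero entries and let $\eta$ be in the kernel of the derivative, so that

$$\|p\|^2P\Phi'(p)\eta+(p\cdot\eta)P\Phi(p)=0.$$

Taking the inner product with $p$ gives $p\cdot\eta=0$. Then $\eta\cdot\Phi'(p)\eta=0$, so $\eta$ is aligned with $p$. This means that $i\eta$ is in the kernel of the derivative of $|\cdot|^2$ at $p$. For almost every $p$, (A1) gives $\eta\in\mathbb Rp$, and hence $\eta=0$. ∎

*Proof of Theorem 4.* The vectors of $X$ with a zero entry form a null cone, so Lemma 12 gives the first claim.

Nondegenerate minimizers form isolated circles, of which there are at most countably many. Fix one with residual $R\ne0$. The whole ER sequence is determined by $Pv^0$. Thus, on a fiber $\{v\in\mathcal M:Pv=\mathrm{const}\}$ that leads to this circle,

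$$\chi(v)=\mathrm{const}-v\cdot(ie^{i\theta}R)$$

with a fixed $\theta$.

Suppose that $\chi=0$ on a set of positive measure. By Fubini's theorem and analyticity, $v\cdot(ie^{i\theta}R)$ is then constant on a connected open piece $\Gamma\subset\mathcal M'$ of some fiber. Take a point $v\in\Gamma$. By the Lagrange multiplier rule, some vector $b=ie^{i\theta}R+\eta$ with $\eta\in X$ is aligned with $v$. It is nonzero, so by property 2 it has exactly one nonzero entry, say the $k$-th.

The real inner product with $b$ is constant on $\Gamma$. Since the $k$-th coordinate lies on a circle, this coordinate is constant on $\Gamma$. Let $\mathbf e_k$ be the $k$-th standard basis vector. Applying the multiplier rule again, we find $\eta'\in X$ such that $iv_k\mathbf e_k+\eta'$ is aligned with $v$. Then $\eta'\ne0$, and $\eta'$ is aligned with $v$ outside the $k$-th coordinate. This contradicts property 1. ∎

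### 4.4 Proof of Theorem 5

We start with a known consequence of unique recovery [22]:

$$p,\eta\in X\text{ aligned},\quad p\ne0\qquad\Longrightarrow\qquad\eta\in\mathbb Rp. \tag{19}$$

Indeed, $|p+i\eta|=|p-i\eta|$, so $p+i\eta=e^{i\theta}(p-i\eta)$ for some $\theta$. This is equivalent to $\sin(\theta/2)\,p=\cos(\theta/2)\,\eta$.

By (19), the map $\eta\mapsto\operatorname{Im}(\bar p\odot\eta)$ has rank $2d-1$ on $X$ for every nonzero $p\in X$. This gives (A1) and $|\operatorname{supp}p|\ge2d-1$. A subspace $V$ of dimension $j\ge1$ contains a nonzero vector vanishing at $j-1$ chosen points of $\operatorname{supp}V$. Hence

$$|\operatorname{supp}V|\ge2d+j-2\ge2j+2,$$

because $j\le d$ and $d\ge4$. So (A2) holds too.

In particular $m>2d$, so for almost every $y$ the loss has no zeros. By Theorems 3 and 4, it remains to show that for almost all $y$ and $v^0$, ER converges to a nondegenerate minimizer.

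**Step 1: generic data.** Let

$$\mathcal G_0=\{(p,\operatorname{sgn}p):p\in X\text{ has no zero entries}\},$$

and let $\mathcal G$ consist of the points of its closure with $p\ne0$. The semialgebraic set $\mathcal G_0$ has dimension $2d$, so $\dim(\mathcal G\setminus\mathcal G_0)\le2d-1$.

For $(p,s)\in\mathcal G$ we have $p=|p|\odot s$. By (19), the range of the map $\mathbb R^m\ni y\mapsto P(y\odot s)$ has the orthogonal complement $\mathbb R\,ip$ in $X$. Hence the solutions $y$ of

$$P(y\odot s)=p \tag{20}$$

form an affine space of dimension $m-2d+1$ through $|p|$.

The solutions $(p,s,y)$ with $(p,s)\in\mathcal G\setminus\mathcal G_0$ thus form a set of dimension at most $m$. It is invariant under a common phase rotation of $p$ and $s$, so its projection to $y$ has dimension at most $m-1$.

The solutions with $(p,s)\in\mathcal G_0$ form a smooth affine bundle. By Sard's theorem, almost every $y$ is a regular value of its projection to $y$. Over such a value, every $\delta y\in\mathbb R^m$ admits a $\delta p\in X$ with

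$$(I-P\Phi'(p))\,\delta p=P(\delta y\odot s).$$

Therefore $I-P\Phi'(p)$ has rank $2d-1$ on $X$.

We conclude that for almost every $y$, each solution $(p,s)\in\mathcal G$ of (20) has no zero entries and gives a critical point whose Hessian has kernel exactly $\mathbb R\,ip$. These critical points form isolated circles. Fix such a $y$.

**Step 2: convergence to a circle.** By Lemma 12, for almost every $v^0$ the ER iterates $u^t=u_0^t$ have no zero entries. Their norms do not decrease, because

$$\|u^{t+1}\|\,\|u^t\|\ge u^t\cdot v^t\ge u^t\cdot v^{t-1}=\|u^t\|^2 .$$

By Theorem 1, every accumulation point of $(u^t,\operatorname{sgn}u^t)$ is then a solution of (20) in $\mathcal G$. The sequence $u^t$ is bounded and its steps tend to zero, so its set of accumulation points is connected. Hence this set lies in one critical circle.

**Step 3: exclusion of saddles.** We follow the stable manifold argument of [23]. Let $p$ lie on a critical circle at which the Hessian has a negative eigenvalue. ER induces a smooth map near $[p]$ in the complex projective space of $X$. Its derivative is the restriction of $P\Phi'(p)$ to the orthogonal complement of $\mathbb Cp$ in $X$. The eigenvalues are positive by (19), none equals one by Step 1, and at least one exceeds one.

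By the stable manifold theorem for hyperbolic fixed points, the orbits that stay near $[p]$ lie in a submanifold of positive codimension. This submanifold corresponds to a null cone in $X$, which almost every ER sequence avoids by Lemma 12. There are at most countably many critical circles. So, for almost every $v^0$, the limit circle consists of nondegenerate minimizers. By the observation after Lemma 7, ER converges to one of them. ∎

## 5 Conclusion

We extended the convergence analysis of Error Reduction to HIO with weak feedback. Under unique recovery in dimension at least four, for almost all positive data and initial phases, and for sufficiently small $\beta$, HIO converges linearly to a rotating wave next to the limit of ER. In ptychography and oversampled Fourier imaging, under (A1) and (A2), the same happens for almost every start that leads ER to a nondegenerate minimizer with positive loss. The absence of spurious fixed points therefore does not by itself make HIO escape: for complex objects, escape requires the feedback parameter to exceed a positive threshold. Estimating this threshold in terms of the matrix, the data and the start remains open.
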